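\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\hSW}{\widehat{\mathrm{SW}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pieq}{\Pi_{\epsilon}^{\mathrm{eq}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Tight Logarithmic Bounds for Optimal Equilibrium Learning\\ in Stochastic Games with Single-bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
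\maketitle

\begin{abstract}
We study how agents in an unknown discounted stochastic game can learn a welfare-optimal pure $\epsilon$-equilibrium from one trajectory. They see only the state and their own rewards, and they broadcast one bit at a time. The known regret bound, due to Kiremitci, Donmez and Sayin, contains a term linear in the time budget $T$, and its coefficient of $\log T$ is exponential in the number of states. We give explore-and-commit and online dynamics with $O(\log T)$ regret, polynomial constants, and an expected number of bits bounded independently of $T$. For small gaps $\Delta$, the expected number of stages at which the agents do not play an optimal equilibrium has leading term
$O(|S||A|(H+D)H^2\Delta^{-2}\log T)$.
Here $S$ and $A$ are the state and joint action sets, $H$ is the effective horizon, and $D$ is the time needed to return to the initial state. A lower bound that holds even for centralized learners matches this term up to a universal constant. The welfare regret is tight in the same sense when $D\ge H$.
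\end{abstract}

\section{Introduction}

A stochastic game can have many equilibria of very different social value. A designer of learning agents therefore wants them to find the best equilibrium, and to do so quickly. This is difficult when the model is unknown, rewards are private, the system cannot be reset, and communication is scarce.

Kiremitci, Donmez and Sayin \cite{KDS26} formulated this problem and proposed Decentralized Optimal Equilibrium Learning (DOEL), in which each agent broadcasts one content/discontent bit after a phase of $K$ stages. Their main theorems bound the expected welfare regret by
\begin{equation}\label{eq:old}
C_1+C_2\log T+\overline C\,\varepsilon\,T,
\end{equation}
where $\varepsilon$ is a fixed exploration rate. DOEL tests joint strategies one at a time, and $C_2$ is at least of order $K|A|^{2|S|}$. The theorems require a unique optimum, a margin at every joint strategy, parameters tuned to the gaps, and accurate value estimates in every phase. The margin condition excludes exact Nash equilibria.

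This paper determines the order of the best possible worst-case coefficient of $\log T$. We introduce \emph{Public-Model Equilibrium Selection (PMES)}. The agents explore by a deterministic rule driven by the commonly observed state, so they all build the same estimate of the transition kernel without communicating. Bits are spent only on private data, and no bit is sent twice. Compared with \eqref{eq:old}, we obtain the following.
\begin{itemize}
\item The linear term disappears. The coefficient of $\log T$ is polynomial and does not involve $K$.
\item The expected number of bits is bounded uniformly in $T$.
\item Ties, zero margins and exact equilibria are all allowed if a lower bound on the gap is known. If the optimum is unique and has positive margin, no knowledge of the gap is needed.
\item The accuracy of the estimates is proved, assuming only that the initial state can be reached again.
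\item For small gaps, no learner, centralized or not, can improve the worst-case coefficient in our bound on suboptimal stages by more than a universal constant.
\end{itemize}
These gains use more coordination and computation than DOEL, as Remark~\ref{rem:price} explains.

\subsection{Related Works}

Payoff-based rules that select efficient outcomes or efficient equilibria of normal-form games were given by Marden, Young and Pao \cite{MYP14} and by Pradelski and Young \cite{PY12}. Menon and Baras \cite{MB13} added binary messages. Wang and Wu \cite{WW26} recently proved a max-min selection result for discounted Markov games. Finite-time regret bounds with single-bit feedback appeared in \cite{KDS25} for normal-form games and in \cite{KDS26} for stochastic games. The sequel \cite{KS26} treats normal-form games over random communication networks and again obtains $O(\varepsilon T+\log T)$. To our knowledge, \eqref{eq:old} is the best earlier guarantee for the problem studied here.

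Our exploration builds on reward-free reinforcement learning \cite{JKSY20,ZDJ20,Men21}, which has also been applied to Markov games \cite{LYBJ21}. Treating poorly sampled pairs as absorbing goes back to Kearns and Singh \cite{KS02}. Bonuses of order $1/N$, and their interpretation as a bound on the divergence between trajectory laws, are due to M\'enard et al.\ \cite{Men21}. Greedy sampling of the least known direction is Wynn's method in optimal design \cite{Wyn70}. The cited reward-free results are centralized, use free resets, and lose logarithmic factors. Sampling without resets is studied for single-agent problems in \cite{TPVL21,AGP21,Wan26}. Our bound depends only on the time to return to one state, which can be much smaller than the diameter.

Coordinating through a common deterministic rule is the common-information idea of \cite{NMT13}. Xu, Bi and Chang \cite{XBC26} use such coordination for cooperative episodic learning. Sending quantized statistics bit by bit is familiar from multiplayer bandits \cite{BP19}. Our hard games combine the tree and slow-return devices of \cite{JOA10} and the self-loops of \cite{AMK13} with an equilibrium threat. Our communication lower bound applies communication complexity to learning in games, following \cite{CS04}.

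Sections~\ref{sec:problem} and~\ref{sec:alg} describe the problem and the dynamics. Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} proves the upper bounds, and Section~\ref{sec:examples} constructs the games that give the lower bounds. Section~\ref{sec:conclusion} concludes. Four technical lemmas are proved in Appendices~\ref{app:conc}--\ref{app:count}.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{KDS26}. There are $n$ agents, a finite state set $S$, finite action sets $A^i$ with $A:=\prod_iA^i$, a kernel $p(\cdot\mid s,a)$, and a discount factor $\gamma\in[0,1)$. The rewards $r^i(s,a)$ are normalized to $[0,1]$. Put
\[
Z:=S\times A,\qquad H:=\lceil 1/(1-\gamma)\rceil .
\]
Let $\Pi^i$ be the set of maps $\pi^i:S\to A^i$, and let $\Pi:=\prod_i\Pi^i$. The utility of a profile $\pi\in\Pi$ from the initial state $s_0$ is
$U^i(\pi):=\E[\sum_{t\ge0}\gamma^tr^i(s_t,\pi(s_t))]\in[0,H]$.
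Agent $i$ has a tolerance $\epsilon^i\ge0$. Tolerances above $H$ impose no constraint, so we take $\epsilon^i\le 2H$.

\begin{definition}[Equilibrium]
The \emph{margin} of $\pi$ is
\begin{equation}\label{eq:margin}
\sigma(\pi):=\min\Big\{H,\ \min_i\min_{\tilde\pi^i\ne\pi^i}\big[U^i(\pi)+\epsilon^i-U^i(\tilde\pi^i,\pi^{-i})\big]\Big\}.
\end{equation}
The set of $\epsilon$-equilibria is $\Pieq:=\{\pi:\sigma(\pi)\ge0\}$.
\end{definition}

\begin{definition}[Social Welfare]
The welfare is $\SW(\pi):=\sum_iG^i(U^i(\pi))$, where $G^i$ is nondecreasing and $L^i$-Lipschitz on $[0,H]$, with $L^i>0$. We put $L:=\sum_iL^i$.
\end{definition}

In the notation of \cite{KDS26}, $G^i=w^ig^i$, and $L^i$ is any upper bound on $w^iL_g$. The \emph{sum welfare} has $G^i(u)=u$ and $L^i=1$.

\begin{definition}[Optimal Equilibrium and Gaps]
Suppose $\Pieq\neq\varnothing$, and let $\SW^*:=\max_{\pi\in\Pieq}\SW(\pi)$. The \emph{loss} of $\pi$ is
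\[
\ell(\pi):=\max\big\{0,\ -\sigma(\pi),\ (\SW^*-\SW(\pi))/L\big\}\in[0,H].
\]
Thus $\Pi_*:=\{\pi:\ell(\pi)=0\}$ is the set of optimal equilibria. The \emph{gap} $\Delta>0$ is the least nonzero loss, or $H$ if there is none. The \emph{strict gap} is $\Delta_*:=\min\{\Delta,\sigma(\pi_*)\}$ if $\Pi_*=\{\pi_*\}$, and $\Delta_*:=0$ otherwise.
\end{definition}

The agents follow one trajectory without resets. At stage $t$ they hold a profile $\pi_t\in\Pi$ and play $\pi_t(s_t)$. Agent $i$ observes the state, its own action and its own reward. It knows $G^i$ and $\epsilon^i$, which are private. Nobody knows $p$ or the reward functions in advance.

A \emph{signaling round} occupies $K\ge1$ stages and lets each agent broadcast one bit. Whether a round starts must be determined by public information, so silence carries no message.

The regret of \cite{KDS26} and the number of \emph{mistakes} at resolution $\theta\ge0$ are
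\[
R_T:=\sum_{t<T}\big(\SW^*-\SW(\pi_t)\big),\qquad M_T^\theta:=\#\{t<T:\ell(\pi_t)>\theta\}.
\]
Write $M_T:=M_T^0$ and $\Xi:=\SW^*-\min_{\pi\in\Pi}\SW(\pi)\le LH$. Then
\begin{equation}\label{eq:RM}
R_T\le\Xi M_T,\qquad\text{and}\qquad M_T=M_T^\theta\ \text{ whenever }\theta<\Delta .
\end{equation}

\begin{remark}
A profile with high welfare can have negative regret without being an equilibrium. A bound on $M_T$ is therefore stronger than a bound on $R_T$: it shows that an optimal equilibrium is actually played.
\end{remark}

\section{Public-Model Equilibrium Selection}\label{sec:alg}

The dynamics must overcome two difficulties:
\begin{itemize}
\item All $|A|^{|S|}$ profiles must be evaluated at $s_0$, although the way back to $s_0$ is unknown and some states may be almost unreachable.
\item The objective and the constraints depend on private data.
\end{itemize}
Every choice below is a deterministic function of the states and the broadcast bits, with ties broken lexicographically. Each agent can therefore compute the joint action without observing it.

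\subsection{Exploration Mechanism}

Exploration is divided into \emph{blocks}, each of which uses one profile. Let $N(z)$ count the transitions observed from $z\in Z$ in completed blocks. Let $\widehat p(\cdot\mid z)$ be their empirical law, taken uniform if $N(z)=0$. For a confidence parameter $\rho\in(0,1)$, define
\begin{equation}\label{eq:kappa}
\beta(N):=\log\frac{|Z|}{\rho}+(|S|+2)\log(N+1),\qquad
\kappa(z):=\min\Big\{1,\frac{16\beta(N(z))}{N(z)}\Big\},
\end{equation}
with $\kappa(z):=1$ if $N(z)=0$. The rates $\kappa(z)$ are positive and never increase.

Given $b:Z\to[0,1]$ with $b\ge\kappa$, the \emph{$b$-killed process} of a profile $\pi$ is defined as follows. At the pair $z_t=(s_t,\pi(s_t))$, draw an independent uniform $\omega_t\in[0,1]$. The process is \emph{killed} if $\omega_t\le b(z_t)$, and the kill is \emph{flagged} if $\omega_t\le\kappa(z_t)$. If it is not killed, it collects the rewards and moves. This process is only a device for computation, and the agents never randomize.

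The probability of a flag in the first $h$ stages is
\begin{equation}\label{eq:F}
F_b(\pi,h)=\E\Big[\sum_{t<h}\kappa(z_t)\prod_{u<t}(1-b(z_u))\Big].
\end{equation}
For the process started at $s_0$, define the \emph{index}
\[
I(b):=\max_{\pi\in\Pi,\ m\in\{1,2,\dots\}}\frac{F_b(\pi,mH)}{m}.
\]
The maximum exists because $0<F_b\le1$. We write $\widehat F_b$ and $\widehat I$ when $\widehat p$ replaces $p$. The agents use two sub-procedures.
\begin{itemize}
\item \textsc{Probe}$(b)$ is called at $s_0$. It takes $(\pi,m)$ attaining $\widehat I(b)$ and plays $\pi$ for one block of $mH$ stages. We call $m$ the \emph{weight} of the probe.
\item \textsc{GoBack} repeats the following \emph{return block} while the state differs from $s_0$. Find the least $h\ge1$ and a profile $\pi$ such that, under $\widehat p$ and from the current state, the $\kappa$-killed process is killed or reaches $s_0$ within $h$ stages with probability at least $1/4$. Play $\pi$ for $h$ stages, or until $s_0$ is reached. Such an $h$ exists because $\kappa>0$.
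\end{itemize}

\subsection{Single-bit Feedback Mechanism}\label{sec:bits}

The dynamics proceed in levels $j=1,2,\dots$, with accuracy parameter $x=2^{-j}$. At level $j$, after a function $b$ has been fixed, agent $i$ announces the following.
\begin{enumerate}
\item The first $j$ binary digits of $r^i(z)$, for each $z$ with $b(z)<1$. These pairs have been visited, so the agent knows these rewards. We use $1=0.11\ldots$ in binary.
\item The first $j+1$ binary digits of $\epsilon^i/(2H)$.
\item The $2^j$ increments of the sequence
$k^i_l:=\lfloor (G^i(lHx)-G^i(0))/(L^iHx)\rfloor$, $l=0,\dots,2^j$.
Each increment is $0$ or $1$. This is the classical encoding of a Lipschitz function \cite{KT59}.
\end{enumerate}
The bits are sent in a fixed order, one per signaling round, and bits announced earlier are skipped. During these rounds the agents play a fixed profile and record no transitions.

Let $\widehat r^i$ and $\widehat\epsilon^i$ be the announced truncations, and put $\widehat G^i(u):=L^iHx\cdot k^i_{\lfloor u/(Hx)\rfloor}$. Let $\widehat U^i(\pi)$ be the expected discounted sum of $\widehat r^i$ collected by the $b$-killed process from $s_0$ under $\widehat p$. Define $\widehat\sigma$ by \eqref{eq:margin} with $\widehat U^i$ and $\widehat\epsilon^i$, and put $\hSW(\pi):=\sum_i\widehat G^i(\widehat U^i(\pi))$. All these quantities are public.

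\begin{algorithm}[t]
\caption{\textsc{Select}$(\rho,\theta)$, executed by every agent}\label{alg:select}
\begin{algorithmic}
\State set $N(z)=0$ for all $z$
\For{each level $j=1,2,\dots$}
\State set $x=2^{-j}$ and $\eta=16Hx$, and call \textsc{GoBack}
\State \textbf{while} $\widehat I(\kappa)>x$ \textbf{do} \textsc{Probe}$(\kappa)$, then \textsc{GoBack} \Comment{Discovery}
\State set $b$ to the current $\kappa$ \Comment{$b$ is frozen for this level}
\State \textbf{while} $\widehat I(b)>x^2$ \textbf{do} \textsc{Probe}$(b)$, then \textsc{GoBack} \Comment{Refinement}
\State exchange the bits of level $j$, and compute $\widehat\Pi=\{\pi:\widehat\sigma(\pi)\ge-\eta\}$
\If{$\widehat\Pi\neq\varnothing$}
\State let $\hpi$ maximize $\hSW$ over $\widehat\Pi$
\State \textbf{if} $2\eta\le\theta$ or \eqref{eq:cert} holds \textbf{then} output $\hpi$ and stop
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

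\subsection{Explore-and-Commit PMES (E\&C-PMES)}

Algorithm~\ref{alg:select} combines the two mechanisms. It stops when the requested resolution $\theta$ is reached, or when the candidate passes the test
\begin{equation}\label{eq:cert}
\widehat\sigma(\hpi)\ge\eta\qquad\text{and}\qquad \hSW(\hpi)\ge\hSW(\pi)+L\eta\quad\text{for all }\pi\in\widehat\Pi\setminus\{\hpi\}.
\end{equation}
Given $T$, E\&C-PMES runs \textsc{Select}$(1/T,\theta)$ and then plays its output.

\begin{remark}
The two loops make the leading term sharp. Discovery loses a logarithmic factor, but it only has to reach the coarse threshold $x$. Refinement has to reach $x^2$. Since $b$ is frozen, \eqref{eq:F} is then linear in $\kappa$, and no logarithm is lost.
\end{remark}

\subsection{Online PMES}

Online-PMES does not know $T$. It uses the standard schedule of epochs of lengths $T_e:=2^{2^e}$, $e=1,2,\dots$ (see \cite{AO10}). In epoch $e$, the agents run \textsc{Select}$(T_e^{-2},\theta)$ and play its output until the epoch ends. An unfinished run is abandoned when the epoch ends, after any signaling round in progress is completed. Counts are reset in each epoch. Announced bits are remembered and never repeated.

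\section{Main Results}\label{sec:results}

Throughout, $C$ and $c$ denote positive universal constants whose values may change from line to line.

\begin{assumption}\label{as:common}
The agents know $S$, $s_0$, $\gamma$, the sizes $|A^i|$ and the bounds $L^i$. The set $\Pieq$ is non-empty.
\end{assumption}

\begin{assumption}[Return]\label{as:return}
Every state that can be reached from $s_0$ can lead back to $s_0$ under some sequence of joint actions.
\end{assumption}

The \emph{return time} $D$ is the least positive integer such that some $\pi\in\Pi$ reaches $s_0$ in at most $D$ expected stages from every reachable state. Choosing actions along shortest paths shows that $D<\infty$. The agents do not know $D$.

Assumption~\ref{as:return} replaces the per-phase accuracy assumption of \cite{KDS26}. If it fails, then fully mixed stationary play almost surely stops visiting $s_0$. Later phases then reveal nothing about the rewards at $s_0$, so per-phase accuracy would require prior knowledge of them.

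For a resolution $\theta\in[0,H]$, put $\bD:=\max\{\theta,\Delta_*\}$ and
\begin{gather*}
\Gamma:=|S||A|(H+D)\,\frac{H}{\bD}\Big(\frac{H}{\bD}+\log(H+D)\Big),\\
\Lambda_0:=\log|A|+|S|\log\frac{2|S|(H+D)H}{\bD},\qquad
B:=|S||A|\log\frac{2H}{\bD}+\frac{H}{\bD}.
\end{gather*}

\begin{theorem}\label{thm:ec}
Suppose that Assumptions~\ref{as:common} and~\ref{as:return} hold and $\bD>0$. For every $T\ge2$, E\&C-PMES uses at most $CB$ signaling rounds in expectation and satisfies
\[
\E[M_T^\theta]\le C\,\Gamma\log T+C\,(\Gamma\Lambda_0+KB).
\]
If $\theta<\Delta$, the same bound holds for $\E[M_T]$, and $\E[R_T]$ is at most $\Xi$ times this bound.
\end{theorem}

\begin{theorem}\label{thm:online}
Under the same hypotheses, Online-PMES uses at most $CB$ signaling rounds in expectation over the entire infinite play. For all $T\ge2$,
\[
\E[M_T^\theta]\le C\,\Gamma\log T+C\,\big(\Gamma\Lambda_0\log(2\Lambda_0)+KB\big).
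\]
If $\theta<\Delta$, the same bound holds for $\E[M_T]$, and $\E[R_T]$ is at most $\Xi$ times this bound.
\end{theorem}

Two choices of $\theta$ are of particular interest. Any $\theta\in(0,\Delta)$ gives logarithmic regret with no uniqueness or margin condition. The choice $\theta=0$ requires no tuning and gives logarithmic regret whenever $\Delta_*>0$.

\begin{remark}[Comparison with \eqref{eq:old}]
In \cite{KDS26}, $C_2=K\Xi/(2\tilde\zeta^2)$ with $\tilde\zeta<\zeta/2$. Their condition on the signaling parameter gives $\zeta\le1/|\Pi|$, when the maximum defining $\zeta$ is taken over equilibria as in their Appendix~C. Hence $C_2\ge2K\Xi|A|^{2|S|}$, whereas our coefficient is $C\Xi\Gamma$.

Their Assumption~2, read for the unperturbed game with margin $\eta_o$ and welfare gap $\Xi_o$, implies $\Delta_*\ge\min\{\eta_o,\Xi_o/L,H\}$. So the untuned choice $\theta=0$ covers that case. The same assumption forces $\epsilon^i\ge\eta_o>0$, whereas we allow $\epsilon^i=0$.
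\end{remark}

We turn to lower bounds. Fix $n\ge2$, action sets with $|A^1|,|A^2|\ge2$, a state set with $|S|\ge4$, integers $H,D\ge\log_2|S|$, tolerances with $\epsilon^1\le H/5$, and $0<\Delta_0\le H/144$. Let $\mathcal G$ be the class of games with these data, $\gamma=1-1/H$, the sum welfare, $\Pieq\ne\varnothing$, return time at most $D$, and gap at least $\Delta_0$. A \emph{centralized learner} observes all actions and rewards and chooses $\pi_t\in\Pi$, possibly at random. Put
\[
\Gamma_0:=\frac{|S||A|(H+D)H^2}{\Delta_0^2},\qquad \Gamma_1:=\frac{|S||A|DH^2}{\Delta_0^2}.
\]

\begin{theorem}\label{thm:lower}
For every $T\ge1$ and every centralized learner,
\[
\sup_{\mathcal G}\E[M_T]\ge c\,\Gamma_0\log\Big(1+\frac{T}{\Gamma_0}\Big),\qquad
\sup_{\mathcal G}\E[R_T]\ge c\,LH\,\Gamma_1\log\Big(1+\frac{T\Delta_0}{H\Gamma_1}\Big).
\]
\end{theorem}

\begin{corollary}
Suppose also that $\Delta_0\le H/\log(H+D)$. For all sufficiently large $T$, the minimax value of $\E[M_T]$ over $\mathcal G$ lies between $c\,\Gamma_0\log T$ and $C\,\Gamma_0\log T$. If $D\ge H$, the minimax value of $\E[R_T]$ lies between $c\,LH\Gamma_0\log T$ and $C\,LH\Gamma_0\log T$. Both statements hold for centralized learners and for single-bit dynamics.
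\end{corollary}

\begin{proof}
Take $\theta=\Delta_0/2$ in Theorem~\ref{thm:online}, so that $\Gamma\le8\Gamma_0$ throughout $\mathcal G$. Compare with Theorem~\ref{thm:lower}, noting that $\Gamma_1\ge\Gamma_0/2$ when $D\ge H$.
\end{proof}

The factor $|S||A|$ in the number of signaling rounds is also unavoidable in general.

\begin{theorem}\label{thm:bits}
Let $|S|\ge4$, $|A|\ge2$ and $H\ge\log_2|S|$. There is a family of three-agent games with these sizes, return time at most $\log_2|S|$, and gap at least $H/9$, with the following property. Any decentralized dynamics with $\E[M_T]\le T/10$ throughout the family use at least $c|S||A|-1$ signaling rounds in expectation in one of its games.
\end{theorem}

\begin{remark}[Scope]\label{rem:price}
PMES has the same observations and channel as DOEL. However, its agents follow a common routine and know each other's $|A^i|$ and $L^i$, and its bits reveal quantized private data. The bounds count stages and bits. The maximizations over $\Pi$ are done by enumeration, and we claim no polynomial running time. The games proving Theorem~\ref{thm:lower} have ties, so we do not claim tightness within the subclass with a unique optimum.
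\end{remark}

\section{Proofs of Theorems \ref{thm:ec} and \ref{thm:online}}\label{sec:proofs}

Both theorems follow from an analysis of one run of \textsc{Select}. Let $J$ be the least integer with $32H2^{-J}<\bD$. Since $\bD\le H$, we have $J\ge6$, and minimality gives $2^J\le64H/\bD$.

\begin{proposition}\label{prop:run}
Start \textsc{Select}$(\rho,\theta)$ at any reachable state. There is an event $\mathcal C$ with $\Pr(\mathcal C)\ge1-\rho$ such that:
\begin{enumerate}
\item[(i)] on $\mathcal C$, the run does not go beyond level $J$, and its output satisfies $\ell(\hpi)\le\theta$;
\item[(ii)] the number $T_{\rm blk}$ of stages spent in blocks satisfies
$\E[T_{\rm blk}\ind_{\mathcal C}]\le C\,\Gamma(\log(1/\rho)+\Lambda_0)$.
\end{enumerate}
\end{proposition}

We first state four lemmas. Call the data \emph{consistent} if
\begin{equation}\label{eq:consistent}
\KL\big(\widehat p(\cdot\mid z)\,\|\,p(\cdot\mid z)\big)\le\kappa(z)/16\qquad\text{whenever }\kappa(z)<1.
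\end{equation}

\begin{lemma}\label{lem:conc}
The event $\mathcal C$ that the data are consistent throughout the run has probability at least $1-\rho$.
\end{lemma}

The next lemma compares the true and empirical models, with constants that do not depend on the number of stages.

\begin{lemma}\label{lem:compare}
Suppose that the data are consistent and $b\ge\kappa$. Fix a starting state, a profile $\pi$ and $h\ge1$. Let $P$ and $\widehat P$ be the laws of the first $h$ stages of the $b$-killed process under $p$ and $\widehat p$. Then $\KL(\widehat P\|P)\le\widehat F_b(\pi,h)/16$. Every event $E$ that contains the event of a flag satisfies
\[
\widehat P(E)/2\le P(E)\le2\widehat P(E).
\]
In particular, $\widehat I(b)/2\le I(b)\le2\widehat I(b)$.
\end{lemma}

\begin{lemma}\label{lem:select}
Suppose that the data are consistent up to the end of level $j$. Then $|\widehat U^i(\pi)-U^i(\pi)|\le6Hx$ for all $i$ and $\pi$. Any output at this level has $\ell(\hpi)\le\theta$, and there is an output if $2\eta<\bD$.
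\end{lemma}

The last lemma limits how often poorly sampled pairs can be visited. Put
\[
y_0:=\frac{4^{-J}}{32(H+D)},\qquad \iota:=\Big\lceil\log_2\frac1{y_0}\Big\rceil,\qquad
\Lambda:=32\Big(\log\frac{|Z|}{\rho}+(|S|+2)\log\frac{32(|S|+2)}{y_0}\Big).
\]
Given thresholds $y:Z\to[y_0,1]$, the \emph{score} of a block is
\[
Y:=\sum_{z:\ \kappa(z)>y(z)}\min\{1,\kappa(z)\nu(z)\},
\]
where $\kappa$ is taken at the start of the block and $\nu(z)$ counts its visits to $z$.

\begin{lemma}\label{lem:count}
Let $q\ge1$ be an integer. On every sample path, the blocks that start with $\kappa\le2^qy$ have total score at most $3q\Lambda|Z|$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Take $\mathcal C$ from Lemma~\ref{lem:conc}. Part (i) follows from Lemma~\ref{lem:select}, since $2\eta<\bD$ at level $J$.

For (ii), halt the run as soon as the data become inconsistent. This changes nothing on $\mathcal C$. In the halted run, every block starts with consistent data and belongs to a level $j\le J$. We bound the expected total length of its blocks.

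Write $\Pr'$ and $\E'$ for conditioning on the past at the start of a block. Run the killed process along the actual trajectory of the block, using auxiliary uniform variables. Given the trajectory, the probability of a flag at $z$ is at most $\min\{1,\kappa(z)\nu(z)\}$. Therefore
\begin{equation}\label{eq:progress}
{\Pr}'(\text{flag in the block})\le\E'[Y]+{\Pr}'\big(\text{flag in the block at some $z$ with }\kappa(z)\le y(z)\big).
\end{equation}
Below we sum such conditional inequalities over blocks. This is justified by the tower property and monotone convergence, because the type, weight and thresholds of a block are determined at its start.

\emph{Discovery probes.} Take $y\equiv y_0$ and $q=\iota$. A discovery probe $(\pi,m)$ has $\widehat F_\kappa(\pi,mH)>mx$, so $F_\kappa(\pi,mH)\ge mx/2$ by Lemma~\ref{lem:compare}. The last term of \eqref{eq:progress} is at most $mHy_0\le mx/4$. Thus $\E'[Y]\ge mx/4\ge m2^{-J}/4$. By Lemma~\ref{lem:count}, the discovery probes of all levels have expected total weight at most
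\begin{equation}\label{eq:disc}
12\,\iota\,2^J\Lambda|Z|.
\end{equation}

\emph{Refinement probes.} Fix a level $j$. Since $b$ is frozen and $\kappa$ does not increase, \eqref{eq:F} shows that the true index $I(b)$ does not increase. At every probe, $I(b)\ge\widehat I(b)/2>x^2/2$. Group the probes by the value $w\in\{2^{-1},\dots,2^{-2j-1}\}$ for which $w<I(b)\le2w$.

Fix a group, and let $\kappa^\circ$ be the rates at its first probe. Take
\[
y(z):=\max\{\kappa^\circ(z)/16,\ y_0\},\qquad q:=4.
\]
Every probe $(\pi,m)$ of the group starts with $\kappa\le\kappa^\circ\le2^qy$. By Lemma~\ref{lem:compare},
\[
F_b(\pi,mH)\ge m\widehat I(b)/2\ge mI(b)/4\ge mw/4 .
\]
Let $F^\circ_b$ denote \eqref{eq:F} with $\kappa^\circ$ in place of $\kappa$. The index at the first probe of the group was at most $2w$, so $F^\circ_b(\pi,mH)\le2mw$. Also $Hy_0\le x^2/32\le w/16$. Hence the last term of \eqref{eq:progress} is at most
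\[
\E'\Big[\sum_{t<mH}y(z_t)\prod_{u<t}(1-b(z_u))\Big]\le\frac{F^\circ_b(\pi,mH)}{16}+mHy_0\le\frac{3mw}{16}.
\]
It follows that $\E'[Y]\ge mw/16$. By Lemma~\ref{lem:count}, the group has expected weight at most $192\Lambda|Z|/w$. Summing over $w$ gives at most $768\cdot4^j\Lambda|Z|$. Summing over $j\le J$ and adding \eqref{eq:disc}, the total weight $W$ of all probes satisfies
\begin{equation}\label{eq:W}
\E[W]\le\Lambda|Z|\big(12\,\iota\,2^J+1024\cdot4^J\big).
\end{equation}

\emph{Return blocks.} By Markov's inequality, some profile reaches $s_0$ within $2D$ stages with probability at least $1/2$. Its $\kappa$-killed process is then killed or reaches $s_0$ within $2D$ stages with true probability at least $1/2$. By Lemma~\ref{lem:compare}, the empirical probability is at least $1/4$. So \textsc{GoBack} chooses $h\le2D$.

For the chosen profile and $h$, the same lemma gives true probability at least $1/8$ of being killed or reaching $s_0$. Every kill of this process is flagged. Apply \eqref{eq:progress} with $y\equiv y_0$ and use $2Dy_0\le1/16$ to get
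\[
{\Pr}'(\text{the block reaches }s_0)+\E'[Y]\ge1/16 .
\]
There are at most $W+J$ calls to \textsc{GoBack}, and each has at most one block that reaches $s_0$. By Lemma~\ref{lem:count} with $q=\iota$, the expected number of return blocks is at most $16(\E[W]+J+3\iota\Lambda|Z|)$.

\emph{Total length.} The probes take $HW$ stages, and each return block takes at most $2D$. Since $\iota\le2J+6+\log_2(H+D)$, inequality \eqref{eq:W} gives
\[
\E[T_{\rm blk}\ind_{\mathcal C}]\le C(H+D)\,\Lambda|Z|\,2^J\big(2^J+\log(H+D)\big).
\]
Finally, $2^J\le64H/\bD$ and $\Lambda\le C(\log(1/\rho)+\Lambda_0)$. This proves (ii).
\end{proof}

\subsection{Final Step for Theorem \ref{thm:ec}}

The bits that an agent can be asked to send at levels $j\le J$ form a fixed list of length at most
\begin{equation}\label{eq:list}
|Z|J+(J+1)+2^{J+1}\le CB .
\end{equation}
On $\mathcal C$, only these bits are sent, and every stage with loss above $\theta$ lies in a block or a signaling round. The complement of $\mathcal C$ has probability at most $1/T$, and on it there are at most $T$ mistakes and $T$ rounds. Therefore
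\[
\E[M^\theta_T]\le C\,\Gamma(\log T+\Lambda_0)+CKB+1,
\]
and the expected number of rounds is at most $CB+1$. Since $B\ge1$, the additive ones can be absorbed. The statements for $\theta<\Delta$ follow from \eqref{eq:RM}. \qed

\subsection{Final Step for Theorem \ref{thm:online}}

Apply Proposition~\ref{prop:run} in each epoch, conditionally on the past. Call an epoch bad if its data become inconsistent. Epoch $e$ is bad with probability at most $T_e^{-2}$. It contains at most $T_e+K$ stages and $T_e$ rounds. Thus all bad epochs together contribute at most $CK$ stages and $C$ rounds in expectation.

The value of each announced bit depends only on $r^i$, $\epsilon^i$ and $G^i$, so bits sent in bad epochs remain valid. The other epochs send only bits from the list counted in \eqref{eq:list}, each at most once. This proves the bound on rounds, and shows that rounds and bad epochs cost at most $CKB$ stages in expectation.

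Only epochs $e\le e_T:=1+\lfloor\log_2\log_2T\rfloor$ start before stage $T$. The blocks of those that are not bad have expected total length at most
\[
C\,\Gamma\sum_{e\le e_T}(2\log T_e+\Lambda_0)\le C\,\Gamma(8\log T+\Lambda_0e_T).
\]
Using $\log_2u\le u$ with $u=(\log_2T)/\Lambda_0$ gives $\Lambda_0e_T\le\Lambda_0\log_2(2\Lambda_0)+\log_2T$. Together with \eqref{eq:RM}, this proves the theorem. \qed

\section{Illustrative Examples}\label{sec:examples}

Two families of games prove the lower bounds. Both use the sum welfare, $\gamma=1-1/H$, and a complete binary tree with root $s_0$ and depth $d:=\lfloor\log_2|S|\rfloor-1\ge1$. The tree has $2^d>|S|/4$ leaves and at most $|S|-1$ nodes. Its internal nodes give no reward, and unused states are unreachable. Since $d\le H-1$,
\[
\alpha:=\gamma^dH\in[H/3,H].
\]

\subsection{Equilibria Sustained by Threats: Proof of Theorem \ref{thm:lower}}

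\emph{The games.} At an internal node, agent 1's action chooses the child. A profile therefore \emph{routes} to one leaf. One leaf is \emph{special}, and the others are \emph{ordinary}. There is one further state, the \emph{goal}. One action of agent 2 is the \emph{veto}.
\begin{itemize}
\item At a leaf, a veto gives no reward and moves the state to $s_0$.
\item At a leaf without a veto, agent 1 receives $1$ if the leaf is ordinary, and agent 2 receives $1$ if it is special. All other rewards are zero. From such a pair $z$, the state moves to the goal with probability $q(z)$ and otherwise stays.
\item At the goal without a veto, every agent receives $1$ and the state stays. A veto gives no reward, and the state moves to $s_0$ with probability $1/D$ and otherwise stays.
\end{itemize}
Always vetoing shows that the return time is at most $D$. We parametrize
\[
q(z)=\frac{\phi(z)}{(1-\phi(z))(H-1)},
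\]
so that $\phi(z)=\E[\gamma^\tau]$ for the geometric time $\tau\ge1$ needed to reach the goal by repeating $z$.

Let $\delta:=6\Delta_0/H\le1/24$. Let $Z_o$ be the set of pairs at ordinary leaves without a veto, so that $|Z_o|\ge\max\{2,|S||A|/16\}$. The \emph{base game} has $\phi=1/4$ on $Z_o$ and $\phi=1/4+\delta$ at the special leaf. For $z\in Z_o$, \emph{game $z$} differs only in that $\phi(z)=1/4+2\delta$. In all cases $\phi\le1/3$ and $q\le1/2$.

\emph{Optimal equilibria.} A profile that vetoes at the goal, or at the leaf to which it routes, has welfare at most $\alpha$. Any other profile has welfare $\alpha(1+(n-1)\phi)$, where $\phi$ belongs to the pair it uses at that leaf. Hence every profile that does not maximize welfare falls short of the maximum by at least $\alpha(n-1)\delta\ge L\Delta_0$. A profile that vetoes at the goal falls short by at least $\alpha(n-1)/4\ge LH/24$.

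In game $z$, a welfare maximizer routes to the leaf of $z$ and uses $z$. Agent 1 obtains $\alpha$, the largest possible utility. The others obtain $\alpha\phi(z)$ and cannot change the route, so they cannot gain. Thus every welfare maximizer is an exact equilibrium.

In the base game, a welfare maximizer routes to the special leaf. Suppose that it vetoes at all ordinary leaves. Then agent 1 gets zero by changing the leaf, agent 2 already obtains $\alpha$, and no other deviation changes any utility. So it is an exact equilibrium. If instead it does not veto at some ordinary leaf, agent 1 gains at least $2\alpha/3\ge2H/9$ by routing there. Its loss is then at least $2H/9-H/5\ge\Delta_0$.

All these games therefore belong to $\mathcal G$. In each, $\SW^*=\max_{\pi\in\Pi}\SW(\pi)$, so every stage has nonnegative regret. In the base game, every stage that uses a pair in $Z_o$, or vetoes at the goal, is a mistake.

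\emph{Change of measure.} Let $X$ be the largest, over these games, expected number of stages $t<T$ at which $\pi_t$ does not route to the optimal leaf. Then
\begin{equation}\label{eq:X}
\sup_{\mathcal G}\E[M_T]\ge X,\qquad\sup_{\mathcal G}\E[R_T]\ge L\Delta_0X .
\end{equation}
Let $P_0$ and $P_z$ be the laws of the first $T$ stages in the base game and in game $z$. Let $E$ be the event that at least $T/2$ of the profiles route to the special leaf. By Markov's inequality, $P_0(E^c)+P_z(E)\le4X/T$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS20} states that $P_0(E^c)+P_z(E)\ge\frac12\exp(-\KL(P_0\|P_z))$. Hence
\[
\KL(P_0\|P_z)\ge u:=\log\frac{T}{8X}.
\]

Let $q_0=1/(3(H-1))$ and $q_2$ be the values of $q(z)$ in the two games. Then $0\le q_2-q_0\le12\delta q_0$. Bounding the Bernoulli divergence by the $\chi^2$-divergence, the chain rule gives
\[
\KL(P_0\|P_z)\le\E_0[N_T(z)]\,\frac{(q_2-q_0)^2}{q_2(1-q_2)}\le288\,\delta^2q_0\,\E_0[N_T(z)],
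\]
where $N_T(z)$ counts the uses of $z$. In particular, the divergence is finite and $X>0$.

Suppose that $u\ge1$, and put $k:=|Z_o|u/(288\delta^2)\ge4$. In the base game, the pairs in $Z_o$ are used at least $k/q_0\ge Hk$ times in expectation. The goal is therefore entered at least $k$ times, and left at least $k-1\ge k/2$ times, in expectation. Each veto at the goal causes an exit with probability $1/D$, so there are at least $Dk/2$ such vetoes in expectation. Consequently
\begin{equation}\label{eq:base}
\E_0[M_T]\ge c\,\Gamma_0u,\qquad \E_0[R_T]\ge c\,LH\Gamma_1u\qquad\text{if }u\ge1 .
\end{equation}

It remains to note that, for every $a>0$,
\begin{equation}\label{eq:max}
\max\{X,\ au\,\ind_{\{u\ge1\}}\}\ge\frac{a}{8e}\log\Big(1+\frac Ta\Big).
\end{equation}
To see this, put $v=T/a$. The claim is clear if $u\ge\max\{1,\frac12\log(1+v)\}$. Otherwise $X=\frac{av}{8}e^{-u}\ge\frac a8\min\{v/e,\,v/\sqrt{1+v}\}$, and $\log(1+v)\le v/\sqrt{1+v}\le v$. Now combine \eqref{eq:X}--\eqref{eq:max}, with $a=\Gamma_0$ for mistakes and $a=H\Gamma_1/\Delta_0$ for regret. \qed

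\subsection{Private Preferences: Proof of Theorem \ref{thm:bits}}

Agents 1 and 2 have one action each. Agent 3 has $|A|$ actions, receives no reward, and steers through the tree. At a leaf, one action returns to $s_0$, and the others keep the state unchanged. Let $Z'$ be the set of leaf pairs of the second kind, so that $|Z'|\ge|S||A|/8$. Given $X_1,X_2\subseteq Z'$, agent $i\in\{1,2\}$ receives $1$ on $X_i$ and $0$ elsewhere.

The return time is at most $d$. Every profile is an exact equilibrium with welfare in $\{0,\alpha,2\alpha\}$, so the gap is at least $\alpha/3\ge H/9$. If $X_1\cap X_2\ne\varnothing$, every optimal profile uses a pair of the intersection at the leaf to which it routes.

Suppose that the dynamics use at most $B'$ rounds in expectation in every game. Two parties holding $X_1$ and $X_2$ can simulate them. Each simulates its own agent, and both simulate agent 3 and the state using public coins. This costs two bits per round. The parties abort if more than $10B'$ rounds are needed. Otherwise they choose $t<T$ uniformly, and use two more bits to test whether the pair selected by $\pi_t$ lies in both sets.

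This protocol decides whether $X_1\cap X_2=\varnothing$ with error at most $1/5$ and at most $20B'+2$ bits. Every public-coin protocol for set disjointness on $Z'$ with error at most $1/3$ needs $c|Z'|$ bits \cite{KS92,Raz92}. The theorem follows. \qed

\section{Conclusion}\label{sec:conclusion}

Welfare-optimal equilibria of stochastic games can be learned with logarithmic regret, polynomial constants, and finitely many broadcast bits. For small gaps, the minimax number of mistakes is of order $|S||A|(H+D)H^2\Delta^{-2}\log T$, and decentralization changes it by at most a universal factor. We leave open the sharp coefficient of the welfare regret when $D$ is much smaller than $H$, and the sharp coefficient for games with a unique optimum.

\appendix

\section{Proof of Lemma \ref{lem:conc}}\label{app:conc}

Whether a transition is recorded is decided before it is observed. The recorded successors of $z$ can therefore be realized as an initial segment of an i.i.d.\ sequence with law $p(\cdot\mid z)$. Let $\widehat p_N$ be the empirical law of its first $N$ terms. The method of types \cite[Theorem 11.2.1]{CT06} gives
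\[
\Pr\big(N\,\KL(\widehat p_N\|p(\cdot\mid z))>a\big)\le(N+1)^{|S|}e^{-a}.
\]
For $a=\beta(N)$, the right side equals $\rho/(|Z|(N+1)^2)$. The sum over $z$ and $N\ge1$ is at most $\rho$. Outside these events, \eqref{eq:consistent} follows from \eqref{eq:kappa}. \qed

\section{Proof of Lemma \ref{lem:compare}}\label{app:compare}

The two processes have the same rules for kills and flags. A transition from $z$ occurs only if $b(z)<1$, and then $\kappa(z)<1$. By the chain rule and \eqref{eq:consistent},
\[
\KL(\widehat P\|P)=\E_{\widehat p}\Big[\sum_{t<h}\prod_{u\le t}(1-b(z_u))\,\KL\big(\widehat p(\cdot\mid z_t)\|p(\cdot\mid z_t)\big)\Big]\le\frac{\widehat F_b(\pi,h)}{16},
\]
where terms of weight zero are omitted. We use the standard inequality \cite[Lemma 2.4]{Tsy09}
\begin{equation}\label{eq:hell}
\big\|P^{1/2}-\widehat P^{1/2}\big\|_2^2\le\KL(\widehat P\|P).
\end{equation}
If $E$ contains the event of a flag, then $\widehat F_b(\pi,h)\le\widehat P(E)$. The triangle inequality for the two vectors restricted to $E$ gives
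\[
\big|P(E)^{1/2}-\widehat P(E)^{1/2}\big|\le\tfrac14\widehat P(E)^{1/2}.
\]
Thus $\frac9{16}\widehat P(E)\le P(E)\le\frac{25}{16}\widehat P(E)$. For the statement about indices, take $E$ to be the event of a flag and maximize over $(\pi,m)$. \qed

\section{Proof of Lemma \ref{lem:select}}\label{app:select}

\emph{Values.} Let $\tau\ge1$ be an independent time with $\Pr(\tau>t)=\gamma^t$. Then $\E[\tau]\le H$ and $\E[\tau^2]\le2H^2$. A discounted value is the expected reward in the first $\tau$ stages. Since $F_b(\pi,h)\le\lceil h/H\rceil I(b)$, and likewise under $\widehat p$,
\begin{equation}\label{eq:geo}
\E[F_b(\pi,\tau)]\le2I(b),\qquad\E[\widehat F_b(\pi,\tau)]\le2\widehat I(b).
\end{equation}
We pass from $U^i(\pi)$ to $\widehat U^i(\pi)$ in three steps.

First, introduce killing under the true kernel. When $b$ was frozen, every kill was flagged and $I(b)\le2\widehat I(b)\le2x$. By \eqref{eq:geo} at that time, a kill occurs in the first $\tau$ stages with probability at most $4x$. This probability depends only on $p$, $b$ and $\pi$. By the Markov property, the expected reward lost at a kill is at most $H$. The value thus changes by at most $4Hx$.

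Second, replace $p$ by $\widehat p$. Let $Q$ and $\widehat Q$ be the two laws of $\tau$ together with the first $\tau$ stages of the killed process. At the end of refinement, $\widehat I(b)\le x^2$. Lemma~\ref{lem:compare} and \eqref{eq:geo} give $\KL(\widehat Q\|Q)\le x^2/8$. The collected reward $V$ satisfies $0\le V\le\tau$. By Cauchy--Schwarz and \eqref{eq:hell},
\[
|\E_QV-\E_{\widehat Q}V|\le\big\|Q^{1/2}-\widehat Q^{1/2}\big\|_2\Big(\sqrt{\E_QV^2}+\sqrt{\E_{\widehat Q}V^2}\Big)\le\frac{x}{\sqrt8}\cdot2\sqrt2H=Hx .
\]

Third, replace $r^i$ by $\widehat r^i$. Rewards are collected only where $b<1$, and there $|r^i-\widehat r^i|\le x$. This changes the value by at most $Hx$. The total error is at most $6Hx$.

\emph{Selection.} From here on we use only the weaker bound $7Hx$. By construction, $|\widehat\epsilon^i-\epsilon^i|\le Hx$ and $0\le G^i(u)-G^i(0)-\widehat G^i(u)\le2L^iHx$ on $[0,H]$. Hence $|\widehat\sigma-\sigma|\le15Hx$, and $\hSW(\pi)+\sum_iG^i(0)-\SW(\pi)$ lies in $[-9LHx,7LHx]$. With $\eta=16Hx$, all $\pi,\pi'$ therefore satisfy
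\begin{equation}\label{eq:acc}
|\widehat\sigma(\pi)-\sigma(\pi)|\le\eta,\qquad
\big|\hSW(\pi)-\hSW(\pi')-\SW(\pi)+\SW(\pi')\big|\le L\eta .
\end{equation}
It follows that $\Pieq\subseteq\widehat\Pi$, so $\hpi$ is defined. Moreover $\sigma(\hpi)\ge-2\eta$ and $\SW(\hpi)\ge\SW^*-L\eta$. Thus $\ell(\hpi)\le2\eta$, which is at most $\theta$ under the first stopping condition. If \eqref{eq:cert} holds, then \eqref{eq:acc} gives $\sigma(\hpi)\ge0$ and $\SW(\hpi)\ge\SW(\pi)$ for all $\pi\in\Pieq$. In that case $\ell(\hpi)=0$.

Finally, suppose that $2\eta<\bD$. If $\bD=\theta$, the first stopping condition holds. Otherwise $2\eta<\Delta_*\le\Delta$, so $\hpi$ is the unique optimum $\pi_*$, and $\widehat\sigma(\hpi)\ge\Delta_*-\eta\ge\eta$. Any other $\pi\in\widehat\Pi$ has $-\sigma(\pi)\le2\eta<\Delta_*\le\ell(\pi)$. Hence $\SW^*-\SW(\pi)\ge L\Delta_*$, and \eqref{eq:acc} gives $\hSW(\hpi)-\hSW(\pi)\ge L\eta$. So \eqref{eq:cert} holds. \qed

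\begin{remark}[Noisy rewards]
Theorem~\ref{thm:ec} extends to private random rewards in $[0,1]$ that are i.i.d.\ across visits to each pair. Each agent announces the digits of its empirical means $\bar r^i$ afresh at every level. By Hoeffding's inequality and a union bound, with probability at least $1-n\rho$ we always have $(\bar r^i-r^i)^2\le\kappa/16$ wherever $\kappa<1$. By Cauchy--Schwarz and \eqref{eq:geo}, this adds at most $(H\cdot2x^2/16)^{1/2}\le Hx$ to the value error, which stays within $7Hx$. Taking $\rho=1/((n+1)T)$ gives the theorem with $\log(nT)$ in place of $\log T$ and with the logarithm in $B$ squared.
\end{remark}

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

We first show that $\kappa(z)>v\ge y_0$ implies $N:=N(z)\le\Lambda/v$. This is clear for $N=0$. Otherwise, put $a:=32(|S|+2)/v\ge1$. Concavity gives $\log(N+1)\le\log a+N/a$. By \eqref{eq:kappa},
\[
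vN<16\beta(N)\le16\log\frac{|Z|}{\rho}+16(|S|+2)\log a+\frac{vN}{2}\le\frac\Lambda2+\frac{vN}{2},
\]
as claimed.

Now fix $z$ and $v=2^ly(z)$ with $0\le l<q$. Consider the blocks that visit $z$ and start with $v<\kappa(z)\le2v$. Each starts with $N(z)\le\Lambda/v$ and increases $N(z)$, so there are finitely many. All but the last make at most $\Lambda/v$ visits to $z$ in total, and these visits contribute at most $2\Lambda$ to the score. The visits to $z$ in the last block contribute at most $1\le\Lambda$. Summing over $z$ and $l$ gives $3q\Lambda|Z|$. \qed

\end{document}
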